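# Sums and products of block Toeplitz structures over different partitions: resonances and Cantor distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix made of a fixed number of rectangular Toeplitz blocks has an asymptotic singular value distribution that depends on the block sizes only through their limiting ratios. We ask whether this survives when matrices partitioned in different ways are added or multiplied. For unilevel blocks with integrable square matrix-valued generating functions and positive limiting ratios, we determine all limit distributions of the singular values and, in the Hermitian case, of the eigenvalues. The ratios fall into three classes. In the first, there is a symbol calculus of finite size. In the second, the distributions exist and depend only on the ratios, but no such calculus exists. In the third, a suitable sum has no distribution for suitable block sizes. For two partitions whose largest ratios add up to at most 1, all rational ratios are in the third class and almost all ratios are in the second. We also give two structures with constant generating functions whose sum has a singular continuous distribution on a Cantor set.

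## 1. Introduction

Block matrices with rectangular Toeplitz blocks occur in signal recovery and in discretized systems of differential equations. Furci, Adriani and Serra-Capizzano [10] found their Weyl distributions when the ratios between the block sizes and the total size have rational limits. The answer is a matrix-valued symbol, and it is insensitive to changes of the block sizes by $o(n)$. Irrational ratios were treated in [1, 2], preconditioning in [4], and a non-Hermitian class in [3]. These works study one structure at a time, possibly with a preconditioner built on its own partition.

Much of the usefulness of generalized locally Toeplitz (GLT) sequences comes from their closure under sums and products [5, 12]. It is natural to ask for the same here. Two segmentations of one vector of unknowns produce a sum $A_n+B_n$ of structures over different partitions, and a preconditioner with its own partition produces $P_n^{-1}A_n$. Do such sequences have a distribution, and is it determined by the ratios? For block Jacobi preconditioners of GLT sequences with a fixed number of blocks, the partition is irrelevant [13]. We have not found the question considered when each partition carries its own off-diagonal blocks.

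We answer it for finitely many partitions, each with a fixed number of unilevel blocks and positive limiting ratios $c_i^p$, where $p$ labels the partition. The generating functions are integrable and $s\times s$ matrix-valued, and eigenvalues are considered only for Hermitian matrices or definite pencils.

- We list all limit distributions of sums and products (Theorem 3.2). The ratios determine all of them if and only if they are *nonresonant* (Theorem 3.3).
- Nonresonant ratios are either *tame* or *aperiodic*. A symbol calculus of finite size exists in the first case and not in the second (Theorem 4.3).
- If $\sum_p(1-\max_i c_i^p)\ge1$, then every rational choice of ratios is resonant and almost every choice is aperiodic. The constant 1 cannot be lowered. In general, every choice that is not tame is a limit of rational resonant ones (Theorem 4.5).

Rational ratios are therefore the starting point of the theory for one partition, but a main source of failure for several.

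The proofs rest on the observation that the off-diagonal blocks act as partial translations of $[0,1)$. Such systems of isometries are studied in [11], and the case of two-block partitions is related to the Fine–Wilf theorem [9] and the Rauzy gasket [8]. From this theory we borrow the decomposition of the finite orbits into towers and the use of rational perturbations. The counting identity in Lemma 4.1 is an elementary form of Levitt's cost formula [15]. The analytic tools are the method of moments [14] and approximating classes of sequences [12].

Section 2 fixes the setting, Section 3 computes the distributions, and Section 4 classifies the ratios. Section 5 gives three examples, and Section 6 closes with open problems.

## 2. Problem setting and general tools

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\iota^2=-1$. Integrals over compact groups use the normalized Haar measure. For $f\in L^1(\mathbb T,\mathbb C^{s\times s})$ with Fourier coefficients $\hat f_l$, let $T_{m,m'}(f)=[\hat f_{u-v}]$, $1\le u\le m$, $1\le v\le m'$.

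We consider $r$ partitions of $n$. The $p$-th has breakpoints $0=b_1^p<\dots<b^p_{\nu_p+1}=n$ and block sizes $n_i^p=b_{i+1}^p-b_i^p$. Throughout we assume that

1. $s$, $r$ and $\nu_1,\dots,\nu_r\ge2$ do not depend on $n$;
2. $n_i^p/n\to c_i^p>0$ for all $p,i$.

Put $\beta_i^p=c_1^p+\dots+c_{i-1}^p$ and $d=\sum_p(\nu_p-1)$. The interior breakpoints, those with $2\le i\le\nu_p$, form vectors $b(n)\in\mathbb Z^d$ and $\beta\in\mathbb R^d$. The vector $\beta$ encodes the ratios and ranges over an open set. A *choice of sizes* is any integer sequence with $b(n)/n\to\beta$.

A *block structure* over partition $p$ is a sequence
$$A_n=\big[T_{n_i^p,n_j^p}(f_{ij})\big]_{i,j=1}^{\nu_p}\in\mathbb C^{sn\times sn},\qquad f_{ij}\in L^1(\mathbb T,\mathbb C^{s\times s}).\tag{2.1}$$
We call $\Phi=[f_{ij}]$ its generating matrix. An *expression* $X$ is a noncommutative polynomial in block structures, each over one of the $r$ partitions. Once the sizes are chosen, $X$ defines a sequence $\{X_n\}_n$, and these sequences form an algebra $\mathfrak A$. The adjoint of (2.1) is generated by $\Phi^*$, so $X^*$ and $\operatorname{Re}X=(X+X^*)/2$ are also expressions.

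**Definition 2.1.** A Hermitian sequence $\{X_n\}_n$ has *eigenvalue distribution* $\mu$, a probability measure, if
$$\frac1{sn}\sum_jF(\lambda_j(X_n))\to\int F\,d\mu\qquad\text{for all }F\in C_c(\mathbb R).$$
Singular value distributions of arbitrary sequences are defined in the same way. We write $\{X_n\}_n\sim_\lambda\kappa$ (respectively $\sim_\sigma\kappa$) if $\mu$ is the normalized distribution of the eigenvalues (singular values) of a measurable matrix-valued function $\kappa$.

A *symbol calculus of size $N$* is an algebra homomorphism $\{X_n\}_n\mapsto\kappa_X$ from $\mathfrak A$ to the measurable $N\times N$ functions on a fixed domain, identified a.e., such that $\{X_n\}_n\sim_\sigma\kappa_X$ always holds.

We say that $X_{n,m}\to X_n$ *a.c.s.* if there are $\varepsilon_m\to0$ such that, for each $m$ and all large $n$, the difference $X_n-X_{n,m}$ is a matrix of rank at most $\varepsilon_mn$ plus one of norm at most $\varepsilon_m$. A sequence is *sparsely unbounded* if the $\limsup$ of the fraction of its singular values above $M$ tends to 0 as $M\to\infty$. The following facts are standard; see [12, Chapters 5–6] and [5]. Here $\|\cdot\|_1$ is the trace norm, and $n$ may run through any infinite set.

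**Lemma 2.2.**

(i) $\|T_{m,m'}(f)\|_1\le\max(m,m')\int_{\mathbb T}\|f\|_1$.

(ii) If $\|X_n-X_{n,m}\|_1\le\varepsilon_mn$ with $\varepsilon_m\to0$, then $X_{n,m}\to X_n$ a.c.s.

(iii) Sparsely unbounded sequences form a $*$-algebra. A.c.s. convergence to such sequences is preserved by adjoints, linear combinations and products.

(iv) Let $X_{n,m}\to X_n$ a.c.s., with all matrices Hermitian. If $\{X_{n,m}\}_n$ has eigenvalue distribution $\mu_m$ and $\mu_m\to\mu$ weakly, then $\{X_n\}_n$ has eigenvalue distribution $\mu$.

We now attach a dynamical system to $\beta$. The *move* $\gamma=(p,i,j)$ is the partial translation of $[0,1)$ given by
$$\beta_j^p+y\longmapsto\beta_i^p+y,\qquad 0\le y<\min(c_i^p,c_j^p).$$
Its *vector* is $k(\gamma)=e_i^p-e_j^p$, where the $e_i^p$ with $i\ge2$ form the canonical basis of $\mathbb Z^d$ and $e_1^p=0$. The case $i=j$ is allowed, and the inverse of a move is a move.

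A *word* $w$ is a finite sequence of moves, and $k(w)$ is the sum of their vectors. Their composition is the translation $w(x)=x+k(w)\cdot\beta$. Its domain $J_w$ is empty or an interval of the form $[a,a')$. The *orbit* $\mathcal O(x)$ is the set of images of $x$ under words.

It is useful to record the moves in a bipartite graph $\mathcal G$. Its vertices are the *points* $x\in[0,1)$ and the *levels* $(p,y)$ with $0\le y<\max_ic_i^p$. For $0\le y<c_i^p$, an edge joins $\beta_i^p+y$ to $(p,y)$. Each point has degree $r$, and a move is a walk of length two. The points of a connected component form an orbit.

**Definition 2.3.** The vector $\beta$ is

- *resonant* if some word has $J_w\ne\emptyset$, $k(w)\cdot\beta=0$ and $k(w)\neq0$;
- *tame* if every component of $\mathcal G$ is a finite tree;
- *aperiodic* if it is nonresonant and some orbit is infinite.

Its *cost* is $\operatorname{cost}(\beta)=\sum_p(1-\max_ic_i^p)$.

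## 3. Distributions of sums and products

We first describe which information on the $o(n)$ terms can survive in the limit. A *type* is a pair $(K,h)$, where $h\in\mathbb Z^d$ and $K$ is a subgroup of $\{k\in\mathbb Z^d:k\cdot\beta=0\}$ with $\mathbb Z^d/K$ torsion-free. The sizes *have type $(K,h)$* along an infinite set of indices if, along that set,
$$k\cdot b(n)=k\cdot h\ \text{ eventually for }k\in K,\qquad |k\cdot b(n)|\to\infty\ \text{ for }k\notin K.$$

**Lemma 3.1.** For any choice of sizes, every infinite set of indices has an infinite subset along which the sizes have a type. Every type is attained, along all indices, by some choice of sizes.

*Proof.* By a diagonal argument, we may assume that each sequence $k\cdot b(n)$ is eventually constant or diverges in modulus. The vectors of the first kind form a group $K$ orthogonal to $\beta$, with torsion-free quotient. Since $K$ is finitely generated, we can take $h=b(n_0)$ for a large index $n_0$.

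Conversely, let $W\subset\mathbb R^d$ be the orthogonal complement of $K$. It contains $\beta$ and is spanned by integer vectors, and the integer vectors orthogonal to $W$ are exactly those of $K$. Choose $\xi\in W$ with $k\cdot\xi\neq0$ for all $k\in\mathbb Z^d\setminus K$. Let $b(n)-h$ be a point of $W\cap\mathbb Z^d$ nearest to $n\beta+\sqrt n\,\xi$. Then $k\cdot b(n)=k\cdot h$ on $K$, while $k\cdot b(n)=n\,k\cdot\beta+\sqrt n\,k\cdot\xi+O(1)$ diverges for $k\notin K$. ∎

For a word $w$, define $V_w$ on $\ell^2(\mathcal O(x))$ by $V_w\delta_u=\delta_{w(u)}$ if $u\in J_w$, and $V_w\delta_u=0$ otherwise. To the structure (2.1) we associate the operator
$$\mathcal A(x,\theta,\phi)=\sum_{i,j}e^{\iota k(p,i,j)\cdot\phi}\,V_{(p,i,j)}\otimes f_{ij}(\theta),\qquad\theta\in\mathbb T,\ \phi\in\mathbb T^d.$$
To an expression $X$ we associate the same polynomial $\mathcal X$ in these operators. For a.e. $\theta$ it is bounded, uniformly in $x$ and $\phi$, and the operator of $X^*$ is $\mathcal X^*$.

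Let $K^\perp=\{\psi\in\mathbb T^d:e^{\iota k\cdot\psi}=1\text{ for all }k\in K\}$. For a self-adjoint family $\mathcal Y$, define the probability measure $\mu_{K,h}[\mathcal Y]$ by
$$\int F\,d\mu_{K,h}[\mathcal Y]=\int_0^1\!\int_{\mathbb T}\!\int_{K^\perp}\frac1s\operatorname{tr}\big[F\big(\mathcal Y(x,\theta,\theta h+\psi)\big)\big]_{xx}\,d\psi\,d\theta\,dx,\tag{3.1}$$
where $[\,\cdot\,]_{xx}$ is the $s\times s$ diagonal entry at $x$. For the families used below, the integrand is measurable by polynomial approximation. We write $\mu[\mathcal Y]$ for the measure obtained by replacing the argument $\theta h+\psi$ with $0$.

**Theorem 3.2.** Let the sizes have type $(K,h)$ along a set of indices, and let $X$ be an expression. Along that set, $\{\operatorname{Re}X_n\}_n$ has eigenvalue distribution $\mu_{K,h}[\operatorname{Re}\mathcal X]$, and $\{X_n\}_n$ has singular value distribution $\mu_{K,h}[(\mathcal X^*\mathcal X)^{1/2}]$.

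By Lemma 3.1, these are exactly the limit distributions that occur for subsequences and choices of sizes with the given $\beta$.

*Proof.* The second claim follows from the first applied to $X^*X$.

Suppose first that the generating functions are trigonometric polynomials. The matrices and the operators are then uniformly bounded, so it suffices to compare moments.

Each structure is a finite sum of structures with a single nonzero generating function $f_{ij}=e^{\iota l\theta}M$. Such a matrix is $E\otimes M$. Numbering indices from 0, the matrix $E$ sends index $b_j^p+y$ to $b_i^p+y+l$ when $0\le y<n_j^p$ and $0\le y+l<n_i^p$, and annihilates all other indices.

Consider a product of such matrices. Let $w$ be the word formed by their moves, $l$ the sum of their exponents, and $M$ the product of their coefficients. The product of the factors $E$ shifts an interval of indices by $k(w)\cdot b(n)+l$ and annihilates the rest. After division by $n$, the inequalities defining this interval converge to those defining $J_w$, so it has $n|J_w|+o(n)$ elements. Hence the normalized trace of the product tends to
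$$\tfrac1s\operatorname{tr}M\cdot|J_w|\quad\text{if }k(w)\in K\text{ and }k(w)\cdot h+l=0,\qquad\text{and to }0\text{ otherwise.}\tag{3.2}$$

The corresponding operator is $e^{\iota(l\theta+k(w)\cdot\phi)}V_w\otimes M$. The $(x,x)$ entry of $V_w$ is 1 if $x\in J_w$ and $k(w)\cdot\beta=0$, and 0 otherwise. Put $\phi=\theta h+\psi$. Integration in $\psi$ imposes $k(w)\in K$, which implies $k(w)\cdot\beta=0$. Integration in $\theta$ imposes $k(w)\cdot h+l=0$. We obtain (3.2) again, so all moments agree.

In general, let $X^{(m)}$ be the expression obtained by replacing each generating function with its $m$-th Fejér mean. These means converge in $L^1$ and a.e. Block structures have trace norm $O(n)$, so they are sparsely unbounded. Lemma 2.2(i)–(iii) gives $\operatorname{Re}X_n^{(m)}\to\operatorname{Re}X_n$ a.c.s. Also $\|\mathcal X^{(m)}-\mathcal X\|\to0$ for a.e. $\theta$. By dominated convergence the measures (3.1) converge weakly, and Lemma 2.2(iv) completes the proof. ∎

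Let $H_n$ be the sum of the $r$ structures, one over each partition, whose generating functions all equal $I_s$.

**Theorem 3.3.** If $\beta$ is nonresonant, then for every choice of sizes and every expression $X$, the sequence $\{X_n\}_n$ has singular value distribution $\mu[(\mathcal X^*\mathcal X)^{1/2}]$ and $\{\operatorname{Re}X_n\}_n$ has eigenvalue distribution $\mu[\operatorname{Re}\mathcal X]$.

If $\beta$ is resonant, there is a choice of sizes for which $\{H_n\}_n$ has neither an eigenvalue nor a singular value distribution.

*Proof.* Let $\beta$ be nonresonant. For $u\in\mathcal O(x)$, put $g(u)=k(w)$, where $w$ is any word with $w(x)=u$. This is well defined: following one such word by the inverse of another gives a word that fixes $x$, and hence has vector 0.

The unitary operator $U=\operatorname{diag}(e^{\iota g(u)\cdot\phi})\otimes I_s$ satisfies
$$\mathcal X(x,\theta,\phi)=U\,\mathcal X(x,\theta,0)\,U^*.\tag{3.3}$$
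Conjugation by $U$ preserves the diagonal entries in (3.1), so all types give the same measure. By Lemma 3.1 and Theorem 3.2, the whole sequence converges.

Now let $\beta$ be resonant. Up to a permutation, each summand of $H_n$ is a direct sum of all-ones matrices of order at most $\nu_p$, tensored with $I_s$. Thus $H_n$ is positive semidefinite and uniformly bounded. By (3.2), for sizes of type $(K,0)$,
$$\frac1{sn}\operatorname{tr}H_n^q\longrightarrow\sum_{w\text{ of length }q,\ k(w)\in K}|J_w|.$$
Take $q$ to be the length of a word that witnesses the resonance. The limit for $K=\{k:k\cdot\beta=0\}$ is then strictly larger than the limit for $K=\{0\}$. By Lemma 3.1, we can use sizes of the first type for even $n$ and of the second for odd $n$. The $q$-th moment does not converge, so no distribution exists. ∎

**Corollary 3.4.** Let $P_n$ be a block structure whose generating matrix $\Phi$ is Hermitian positive definite a.e., and let $Y=\operatorname{Re}X$ for an expression $X$. Along indices of type $(K,h)$, the eigenvalues of $P_n^{-1}Y_n$ have distribution $\mu_{K,h}[\mathcal P^{-1/2}\mathcal Y\mathcal P^{-1/2}]$. If $\beta$ is nonresonant, the whole sequence has distribution $\mu[\mathcal P^{-1/2}\mathcal Y\mathcal P^{-1/2}]$.

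*Proof.* Up to a permutation, $P_n$ is a principal submatrix of $T_{n,n}(\Phi)$, so it is positive definite. The operator $\mathcal P$ is a direct sum of matrices unitarily similar to principal submatrices of $\Phi(\theta)$. Its spectrum therefore lies between the extreme eigenvalues of $\Phi(\theta)$, and the distribution of $\{P_n\}_n$ is concentrated on $(0,\infty)$.

Choose real polynomials with $|\pi_m(t)-t^{-1/2}|\le1/m$ on $[1/m,m]$. Then $\{P_n^{-1/2}\}_n$ is sparsely unbounded, $\pi_m(P_n)\to P_n^{-1/2}$ a.c.s., and $\pi_m(\mathcal P)\to\mathcal P^{-1/2}$ in norm for a.e. $\theta$. Apply Theorem 3.2 to $\pi_m(P_n)Y_n\pi_m(P_n)$ and then Lemma 2.2(iii)–(iv). This gives the distribution of $P_n^{-1/2}Y_nP_n^{-1/2}$, which is similar to $P_n^{-1}Y_n$. The last claim follows from (3.3). ∎

## 4. The three classes of ratios

Let $m_q(\beta)$ be the measure of the set of points whose orbit has exactly $q$ elements.

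**Lemma 4.1.** The union of the finite orbits is a disjoint union of finitely many *towers* $\mathcal O_a+[0,\omega_a)$. In each tower, the sets $\mathcal O_a+t$, $0\le t<\omega_a$, are distinct orbits, and translation identifies their moves and their components in $\mathcal G$.

If all orbits are finite, then
$$\sum_q\frac{m_q(\beta)}q\ \ge\ 1-\operatorname{cost}(\beta),\tag{4.1}$$
with equality if and only if $\beta$ is tame.

*Proof.* The endpoints of the domains of the moves cut $[0,1)$ into finitely many half-open cells. Let $\mathcal O$ be a finite orbit. If $u+t$ is in the same cell as $u$ for every $u\in\mathcal O$, then $\mathcal O+t$ is an orbit with the same moves. These values of $t$ form an interval $[t_0,t_1)$, and they give distinct orbits because the minima differ.

The finite orbits are thus partitioned into towers. The base $\mathcal O+t_0$ of each tower contains the left endpoint of a cell, so there are finitely many towers.

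A component with $q$ points and $\ell$ levels has $rq$ edges. Since it is connected, $1\ge\ell-(r-1)q$, with equality exactly for a tree. Multiply by $\omega_a$ and sum over the towers. If all orbits are finite, the points have total measure 1 and the levels have total measure $\sum_p\max_ic_i^p$. Since $\sum_a\omega_a=\sum_qm_q/q$, we obtain (4.1) and its equality case. ∎

A cycle of $\mathcal G$ may have vector 0, so it need not itself be a resonance. The next result shows that, when the orbits are finite, some other closed walk must be one.

**Proposition 4.2.** The vector $\beta$ is tame if and only if it is nonresonant and all orbits are finite.

*Proof.* A closed walk in a tree crosses each edge equally often in both directions, so its vector is 0. Hence a tame $\beta$ is nonresonant.

Conversely, suppose that $\beta$ is nonresonant and all orbits are finite. Let $g(x)$ be the vector of any word taking $\min\mathcal O(x)$ to $x$. It is well defined by nonresonance, and it is a step function by Lemma 4.1. Moreover,
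$$g_p(y):=g(\beta_i^p+y)-e_i^p$$
is the same for all $i$ with $y<c_i^p$.

Call a *flow* a family of bounded measurable functions $z_i^p:\mathbb R\to\mathbb R$, with $z_i^p=0$ outside $[0,c_i^p)$, such that
$$\sum_iz_i^p(y)=0\ \text{ for all }p,y,\qquad\sum_{p,i}z_i^p(x-\beta_i^p)=0\ \text{ for all }x.\tag{4.2}$$
For every flow,
$$\sum_{p,i}e_i^p\int z_i^p=\int g(x)\sum_{p,i}z_i^p(x-\beta_i^p)\,dx-\sum_p\int g_p(y)\sum_iz_i^p(y)\,dy=0.$$
Thus $\int z_i^p=0$ for $i\ge2$. The first equation in (4.2) gives the same for $i=1$.

The primitives $\int_{-\infty}^yz_i^p$ therefore vanish outside $[0,c_i^p)$. They also satisfy (4.2), so they form a flow. By iteration, all repeated primitives of $z_i^p$ have integral zero. Hence all moments of $z_i^p$ vanish, and $z_i^p=0$ a.e.

Suppose that $\mathcal G$ has a cycle. It has even length, so we can give its edges alternating signs. For each of its edges, joining $\beta_i^p+y$ to $(p,y)$, add $\pm\chi_{[y,y+\varepsilon)}$ to $z_i^p$ according to the sign. The two contributions at each vertex cancel in (4.2). For small $\varepsilon$ we obtain a flow that is nonzero on a set of positive measure, a contradiction. ∎

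**Theorem 4.3.** Every $\beta$ is exactly one of tame, aperiodic and resonant. For every choice of sizes, the following hold.

(a) If $\beta$ is tame and $L$ is the least common multiple of the orbit cardinalities, then
$$\kappa_X(x,\theta)=I_{L/|\mathcal O(x)|}\otimes\mathcal X(x,\theta,0),\qquad(x,\theta)\in[0,1)\times\mathbb T,$$
is a symbol calculus of size $sL$. Here each orbit is listed in increasing order. If the matrices $X_n$ are Hermitian, then also $\{X_n\}_n\sim_\lambda\kappa_X$.

(b) If $\beta$ is aperiodic, then $\mathfrak A$ has no symbol calculus of any finite size, on any domain.

*Proof.* The first claim is Proposition 4.2.

(a) As a matrix, $\mathcal X(x,\theta,0)$ does not depend on $x$ within a tower, and the same holds for any self-adjoint $\mathcal Y$ built from it. Integrating over each floor of the tower gives
$$\int_0^1\operatorname{tr}[F(\mathcal Y)]_{xx}\,dx=\int_0^1\frac{\operatorname{tr}F(\mathcal Y)}{|\mathcal O(x)|}\,dx.$$
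Theorem 3.3 now yields $\{X_n\}_n\sim_\sigma\kappa_X$ and $\{\operatorname{Re}X_n\}_n\sim_\lambda\operatorname{Re}\kappa_X$.

The map $X\mapsto\kappa_X$ respects sums, products and adjoints. If $X_n=0$ for all $n$, then $\kappa_X=0$ a.e. So the map is well defined on $\mathfrak A$, and $\kappa_X$ is Hermitian a.e. when the $X_n$ are Hermitian.

(b) Let $\mathcal O=\mathcal O(x_0)$ be infinite. We first show that the domains $J_v$ containing $x_0$ have intersection $\{x_0\}$.

Otherwise the intersection contains $x_0+t$ for all small $t$ of one sign. For these $t$ we have $\mathcal O+t\subset\mathcal O(x_0+t)$. Since $\mathcal O$ is infinite and bounded, we can choose such a $t\neq0$ to be a difference of two of its points. Then $\mathcal O+t$ meets $\mathcal O$, so $\mathcal O+t\subset\mathcal O$. This is impossible for a bounded set.

The intersection $J_v\cap J_{v'}$ is the domain of the word $v'v^{-1}v$. Hence $x_0$ lies in arbitrarily short domains.

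Suppose that a calculus of size $N$ exists. Choose words $w_0,\dots,w_N$ taking $x_0$ to distinct points, with $w_0$ empty. Then choose $v$ with $x_0\in J_v\subset\bigcap_jJ_{w_j}$ and $J_v$ so short that the intervals $w_j(J_v)$ are pairwise disjoint.

Each $V_w\otimes I_s$ is the operator, at $\phi=0$, of a product of structures having a single nonzero generating function $I_s$. Hence there is an expression $Y$ with
$$\mathcal Y(x,\theta,0)=\sum_{j=1}^NV_{w_j}V_v^*V_vV_{w_{j-1}}^*\otimes I_s.$$
This operator translates $w_{j-1}(J_v)$ onto $w_j(J_v)$ for $1\le j\le N$ and annihilates all other coordinates.

By Theorem 3.3, the singular value distribution of $Y^{N+1}$ is $\delta_0$, whereas that of $Y^N$ has mass $|J_v|>0$ at 1. So $\kappa_Y^{N+1}=0$ a.e., while $\kappa_Y^N\ne0$ on a set of positive measure. This is impossible for $N\times N$ matrices. ∎

For $r=1$ the components of $\mathcal G$ are stars, so every $\beta$ is tame. The matrices $\mathcal A(x,\theta,0)$ are then principal submatrices of $\Phi(\theta)$, and (a) recovers the distributions of [10, 1, 2] for square generating functions.

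To locate the three classes, we let $\beta$ vary. Let $\Pi$ be the smallest affine subspace of $\mathbb R^d$ that contains $\beta$ and is defined by rational equations. Rational points are dense in $\Pi$. An affine function with rational coefficients that vanishes at $\beta$ vanishes on all of $\Pi$.

**Lemma 4.4.** Each of the functions $\operatorname{cost},m_1,m_2,\dots$ agrees with a rational affine function on some neighbourhood of $\beta$ in $\Pi$. If $\mathcal G$ has a cycle at $\beta$, it has one at all nearby points of $\Pi$.

*Proof.* Any finite family of rational affine functions has constant signs, zero included, near $\beta$ in $\Pi$. This proves the claim for the cost.

At a parameter $\beta'$, the domain $J_w$ is defined by finitely many inequalities $x\ge a(\beta')$ or $x<a(\beta')$, where the integer affine functions $a$ depend only on $w$. Collect these functions for all words of length at most $q$, together with the constants 0 and 1. Their order, ties included, is constant near $\beta$ in $\Pi$. So are the coincidences among the numbers $k(w)\cdot\beta'$.

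These functions therefore cut $[0,1)$ into intervals on each of which the number of images of $x$ under these words is independent of $x$ and $\beta'$. That number equals $q$ exactly when $|\mathcal O(x)|=q$. Thus $m_q$ is a fixed sum of lengths of such intervals.

A cycle gives a nonempty word with $J_w\ne\emptyset$ and $k(w)\cdot\beta=0$, in which no move has $i=j$ and consecutive moves use different partitions. The two conditions on $w$ persist near $\beta$ in $\Pi$. The word then traces a closed walk without backtracking, which cannot exist in a forest. ∎

**Theorem 4.5.**

(a) If the entries of $\beta$ are linearly independent over $\mathbb Q$, then $\beta$ is nonresonant. In particular, the resonant set has measure zero.

(b) Let $\beta$ be rational with common denominator $m$. If the points $0,\frac1m,\dots,\frac{m-1}m$ form exactly $m(1-\operatorname{cost}(\beta))$ orbits, then $\beta$ is tame. Otherwise it is resonant.

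(c) If $\operatorname{cost}(\beta)\ge1$, then $\beta$ is not tame. Hence it is resonant if it is rational, and aperiodic if its entries are linearly independent over $\mathbb Q$.

(d) If $\beta$ is not tame, then every neighbourhood of $\beta$ contains rational resonant points.

(e) If $\beta$ is tame, and 1 and the entries of $\beta$ are linearly independent over $\mathbb Q$, then all nearby points are tame.

For two partitions, the hypothesis of (c) reads $\max_ic_i^1+\max_ic_i^2\le1$. It holds whenever no ratio exceeds $1/2$.

*Proof.* Part (a) is immediate from Definition 2.3.

(b) Every orbit lies in a coset of $\frac1m\mathbb Z$, so it is finite. The available moves are constant on each interval $[\frac jm,\frac{j+1}m)$, so the left side of (4.1) is the number of orbits of the $m$ points, divided by $m$. Apply Lemma 4.1 and Proposition 4.2.

(c) The left side of (4.1) is positive, so equality cannot hold. The remaining claims follow from (a), (b) and Theorem 4.3.

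(d) Suppose that no rational point near $\beta$ is resonant. By (b), all these points are tame. We show that $\beta$ is tame.

By Lemma 4.4, there is no cycle at $\beta$. By Lemma 4.1, the finite orbits at $\beta$ have at most $N$ elements, for some $N$. Put
$$\delta=1-\operatorname{cost}-\sum_{q\le N}\frac{m_q}q,$$
which is a rational affine function near $\beta$ in $\Pi$. At a tame point $\beta'$, equality in (4.1) gives
$$\delta(\beta')=\sum_{q>N}\frac{m_q(\beta')}q.\tag{4.3}$$

Fix $L>N$. The functions $m_{N+1},\dots,m_L$ vanish at $\beta$, and hence near $\beta$ in $\Pi$. So $0\le\delta(\beta')\le1/L$ at all sufficiently close rational points $\beta'\in\Pi$. Since $L$ is arbitrary, $\delta(\beta)=0$. Therefore $\delta$ vanishes identically near $\beta$ in $\Pi$.

By (4.3), $\sum_{q\le N}m_q=1$ at the nearby rational points of $\Pi$, and by continuity also at $\beta$. The towers at $\beta$ form a finite union of half-open intervals of full measure, so they cover $[0,1)$. Thus all orbits are finite and $\beta$ is tame.

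(e) Here $\Pi=\mathbb R^d$. With $N$ and $\delta$ as above, both $\delta$ and $1-\sum_{q\le N}m_q$ vanish at $\beta$, and hence on a neighbourhood of $\beta$. On that neighbourhood all orbits are finite and (4.1) is an equality. ∎

## 5. Examples

We give one example for each class, with $r=2$ and $s=1$.

**Example 1: two partitions into two blocks.** Take ratios $(a,1-a)$ and $(a',1-a')$ with $a<a'$. We claim that $\beta$ is tame.

The nontrivial moves form two partial involutions $\sigma$ and $\sigma'$, which translate by $\pm a$ and $\pm a'$. A cycle or an infinite path uses them alternately. The involution $\sigma$ exchanges points of $[0,a)$ with points of $[a,2a)$. If $y$ and $y+a'$ both lie in the domain of $\sigma$, then $y+a'<2a$, so $y<a\le y+a'$. Apart from an initial step, the path therefore alternates between $[0,a)$ and $[a,2a)$. Each successive pair of steps translates by the same nonzero amount, $a'-a$ or $a-a'$. So the path can neither close nor continue forever.

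Letting $a$ and $a'$ approach $1/2$ gives rational tame points with cost arbitrarily close to 1. Hence the constant in Theorem 4.5(c) is optimal.

The condition in (c) is not necessary for resonance. For $a=a'$, the vector $e_2^1-e_2^2$ is a resonance whatever the cost.

**Example 2: halves and thirds.** Let $A_n$ have the breakpoint $a=\lfloor n/2\rfloor$, and let $B_n$ have the breakpoints $b=\lfloor n/3\rfloor$ and $b'=\lfloor2n/3\rfloor$. Take the generating matrices
$$\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix}.$$
The cost is $7/6$, so $\beta$ is resonant. We show that this ordinary rounding already destroys the distribution of the sum.

Each orbit is a copy of $\mathbb Z_6$, on which $A$ moves by 3 and $B$ moves by $\pm2$. Products with an odd number of factors $A$ therefore have normalized trace tending to 0. The normalized traces of $A_n^4$, $B_n^4$ and $A_n^2B_n^2$ tend to 1, 6 and 2. Thus
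$$\tfrac1n\operatorname{tr}(A_n+B_n)^4=15+\tfrac2n\operatorname{tr}(A_nB_n)^2+o(1).$$

The alternating closed walks of length four lie on the three cycles $(0,2,5,3)$, $(2,4,1,5)$ and $(4,0,3,1)$. Each cycle contributes $4/6$ to the normalized trace of $(A_nB_n)^2$ if its shift of indices vanishes, and nothing otherwise. The three shifts are listed in the table.

| $n \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $2b-b'$ | 0 | 0 | −1 | 0 | 0 | −1 |
| $2b'-b-2a$ | 0 | 0 | 0 | 1 | −1 | 1 |
| $2a-b-b'$ | 0 | 0 | 1 | −1 | 1 | 0 |

The fourth moment tends to $19$ for $n\equiv0,1\pmod 6$ and to $49/3$ for the other residues. Since $\|A_n+B_n\|\le3$, the sum has neither an eigenvalue nor a singular value distribution.

**Example 3: a Cantor distribution.** Let $\alpha\in(1/3,1/2)$ be irrational and let $\tau\ne0$ be real. Let $A_n$ and $B_n$ have ratios $(1-\alpha,\alpha)$ and $(\alpha,\alpha,1-2\alpha)$, and generating matrices
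$$\begin{bmatrix}0&1\\1&\tau\end{bmatrix},\qquad\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix}.$$
For large $n$, these matrices have at most three and five distinct eigenvalues, respectively.

The moves $(2,2,1)$, $(2,3,2)$ and $(1,1,2)$ are the restrictions of the rotation $R(x)=x+\alpha\bmod1$ to $[0,\alpha)$, $[\alpha,1-\alpha)$ and $[1-\alpha,1)$. Up to inverses, the only other nontrivial move is $(2,3,1)$. It is the composition of the first two and has the same vector. Every word that fixes a point thus reduces to a closed walk on the line $\{R^jx\}_{j\in\mathbb Z}$, and so has vector 0. Hence $\beta$ is aperiodic.

Identifying $R^jx$ with $j$, the operator $(\mathcal A+\mathcal B)(x,\theta,0)$ becomes
$$(\mathcal Hu)_j=u_{j+1}+u_{j-1}+\tau\,\chi_{[1-\alpha,1)}(R^jx)\,u_j.$$
This is the Sturmian Hamiltonian, and for $\alpha=(3-\sqrt5)/2$ it is a Fibonacci Hamiltonian. By Theorem 3.3, for every choice of sizes, the eigenvalue distribution of $\{A_n+B_n\}_n$ is its density of states measure.

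That measure has no atoms, and its support is the spectrum of $\mathcal H$ [7]. For irrational $\alpha$ and $\tau\ne0$, the spectrum is a Cantor set of Lebesgue measure zero [6]; the Fibonacci case is also in [16]. The distribution is therefore singular continuous.

It follows that no Hermitian-valued $\kappa$ with $\{A_n+B_n\}_n\sim_\lambda\kappa$ is continuous on any open ball in its domain. On such a ball, the least eigenvalue of $\kappa$ would be a continuous function with values in a Cantor set. It would be constant, and the distribution would have an atom.

## 6. Conclusions

For unilevel Toeplitz blocks, the distributions of sums and products of block structures are governed by the orbits of finitely many partial translations. The single-partition theory, with its finite symbol and its insensitivity to $o(n)$ terms, extends to the whole algebra exactly for tame ratios. For every other choice, arbitrarily close rational ratios give a sum with no distribution for suitable block sizes.

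Three problems remain open.

- We have not determined the spectral type of a sum for typical aperiodic ratios. Example 3 lies exactly at cost 1 and may not be representative.
- The eigenvalues of non-Hermitian expressions are not covered, apart from Corollary 3.4. Theorem 3.2 gives the singular values of $X_n-zI$, but bounds on the smallest ones would also be needed.
- For multilevel blocks, the moves become partial translations of a cube. The proof of Lemma 4.1 is one-dimensional, so the classification would need a new argument.
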